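# Distributed State Estimation Near the State Dimension: Tight Error Bounds for Gaussian Measurement Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ma et al. observed, in simulations with two and three measurement blocks, that jointly designed linear preprocessors lose little accuracy as long as their total output is no shorter than the state. This paper determines how far the observation extends when the state and noise are white, the signal-to-noise ratio $\rho$ is at least one, and the measurement matrix has independent standard Gaussian entries. Let the state have dimension $n$. Let there be at most $n^2$ blocks of length $\ell$, with $2\le\ell\le2n$, each compressed by at least half. If $n$ values are sent in total, then with high probability the smallest mean square error is, within absolute constant factors,
$$\min\Big\{\sqrt\rho,\ \sqrt{\tfrac{n/\ell}{\log(2+n/\ell)}}\Big\}.$$
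We also find the order of the error for every total between $n/2$ and $3n/2$. With $4n$ measurements in $L\ge2$ blocks and $\rho\ge L$, the best design that sends $n$ values loses a factor $\Theta(\sqrt{L/\log L})$ against uncompressed estimation. The design that attains the bound uses an exponential search. When $\ell$ is at most a small constant times $n$, a closed-form design has error $O(\sqrt{n/\ell})$ and takes $O(n^3)$ operations.

**Index Terms**—Distributed state estimation, LMMSE, lossy compression, lower bounds, random matrices.

## I. INTRODUCTION

Sensor networks, power grids and small receivers collect more measurements than they can transmit or store. A common remedy is to cut the measurements into blocks, replace each block by a few linear combinations of its entries, and estimate the state from those combinations. The designer then needs to know how much accuracy a given number of combinations can provide.

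Most of the literature concerns how to compute the combinations. Iterative designs were given in [2]–[4], and a version of the design problem was shown to be NP-hard in [5]. The authors of [6] treated sensors whose noise covariances are equal or proportional. Ma et al. [1] characterized the sizes at which the linear minimum mean square error (LMMSE) is retained. For smaller sizes they gave an algorithm that, under a restricted isometry condition, comes within a constant factor of the best design. This guarantee leaves open how good the best design is.

The simulations in [1] suggest an answer. In a power grid with two blocks and a tracking problem with three, the error changes abruptly when the total compressed size $q$ crosses the state dimension $n$. On this *border line* the error is already close to the LMMSE. It is natural to ask whether that remains true in large systems.

Known bounds do not decide the question. Selecting $q\ge n$ of $m$ raw measurements by volume sampling loses a factor of at most $(m-n+1)/(q-n+1)$ in least-squares error [7]; see [8] for the current state of this approach. That factor is of order $n$ when $q=n$ and $m=4n$. Preprocessors chosen independently of a Gaussian measurement matrix can be analyzed by random matrix theory [9], [10], and at high signal-to-noise ratio (SNR) they also lose a factor of order $n$. The recent work [11] treats the worst square submatrix of a Gaussian matrix. We know of no earlier result that gives the error of jointly optimized block preprocessors in this model.

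In this paper we find that error up to absolute constants. For Gaussian measurement matrices and blocks of length $\ell$, under the conditions of Theorem 2, joint design is worth as much as sending on the order of
$$\kappa=\sqrt{n\ell\log(2+n/\ell)}\tag{1}$$
additional values. For $m=4n$ and high SNR, the loss on the border line is therefore of order $\sqrt{L/\log L}$, where $L$ is the number of blocks. It is bounded for a fixed number of blocks, in agreement with [1], but no algorithm can keep it bounded as $L$ grows.

The lower bound combines Szarek's estimates [10] with a covering argument. The matching design is the harder part. It starts from a splitting of the columns like that in [12], and it needs a Sudakov-type minoration for the smallest singular value. We derive one from the theorems of Hargé [13] and Talagrand [14]. The log-concavity of softmax weights, used in that step, was also exploited in [15].

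Section II states the model. Section III proves the lower bound, and Section IV constructs a design that attains it. Section V analyzes a closed-form design. Section VI applies the results to channel estimation, and Section VII concludes.

## II. PROBLEM FORMULATION

The measurements form $L$ blocks of length $\ell$,
$$z_i=H_ix+v_i,\qquad i=1,\dots,L.$$
The state $x\in\mathbb R^n$ and the noise $v\in\mathbb R^m$, $m=L\ell$, are uncorrelated and have zero mean. Their covariances are $\lambda^{-1}I$ and $I$. The stacked $m\times n$ matrix $H$ is *standard Gaussian*, meaning that its entries are independent $N(0,1)$ variables. It is known to the designer. The SNR per measurement is $\rho=n/\lambda$.

Block $i$ sends $y_i=G_iz_i\in\mathbb R^{q_i}$, where $0\le q_i\le\ell$, and the estimate is $\hat x=\sum_iK_iy_i$. All $G_i$ and $K_i$ may depend on the whole of $H$. We call $(q_1,\dots,q_L)$ the *allocation* and put $q=\sum_iq_i$.

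With optimal $K_i$, the mean square error (MSE) depends only on the row spaces of the $G_i$, and enlarging them cannot increase it. We therefore take $G=\mathrm{diag}(G_1,\dots,G_L)$ to have orthonormal rows. Let $n_0=\min(q,n)$, and write $s_1\le s_2\le\cdots$ for singular values in increasing order. For a given $H$, the MSE is
$$J(G)=\mathrm{tr}(\lambda I+H^TG^TGH)^{-1}=\frac{(n-q)_+}{\lambda}+J_0(G),$$
where
$$J_0(G)=\sum_{j=1}^{n_0}\frac1{\lambda+s_j(GH)^2}.$$
Only $J_0$ depends on the design. We assume
$$2\le\ell\le2n,\qquad L\le n^2,\qquad|q-n|\le n/2,\qquad0<\lambda\le n,\tag{2}$$
and define
$$\Delta=|q-n|+\kappa+\sqrt{n\lambda}.$$

The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. *With high probability* means with probability at least $1-Ce^{-c\sqrt n}$, so we may assume that $n$ is large. Note that $\kappa\ge\sqrt n$. For matrices, $\|\cdot\|$ is the operator norm and $Z^+$ is the pseudoinverse. The orthogonal projection onto $\mathcal Y$ is $P_{\mathcal Y}$.

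We use Gaussian concentration for Lipschitz functions, and three facts about a standard Gaussian matrix $Z$.

**(G1)** Let $Z$ be $p\times t$ with $p\ge t\ge r\ge1$, and let $u>0$. Each of the inequalities
$$\|Za\|\le(\sqrt p+\sqrt t+u)\|a\|,\qquad\|Za\|\ge(\sqrt p-\sqrt t-u)\|a\|$$
holds on a subspace of codimension less than $r$, except with probability $e^{-ru^2/2}$. Indeed, the expected singular values lie between $\sqrt p-\sqrt t$ and $\sqrt p+\sqrt t$ [16]. The average of the $r$ largest, or the $r$ smallest, is $r^{-1/2}$-Lipschitz in the Frobenius norm.

**(G2)** Let $Z$ be $p\times p$ and $1\le j\le p/2$. Then $s_j(Z)\asymp j/\sqrt p$, except with probability $Ce^{-cj^2}$ [10]. By summation and monotonicity, $s_t(Z)\gtrsim t/\sqrt p$ for all $j\le t\le p$, with a failure probability of the same form.

**(G3)** Let $Z$ be $p\times(p-t)$ with $t\ge4$. Then $\|Z^+\|_F^2\lesssim p/t$ and $\|Z^+\|\lesssim\sqrt p/t$, except with probability $5\cdot2^{-t}$ [17, Prop. 10.4].

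## III. MINIMUM ERROR OF LOSSY COMPRESSION

The first result limits every design, including those that choose the allocation after seeing $H$.

**Theorem 1:** Assume (2). With probability at least $1-Ce^{-cn}$, every allocation with total $q$ and every preprocessor $G$ for it satisfy
$$J_0(G)\gtrsim n/\Delta.$$

*Proof:* By (G1), $\|H_i\|\le4\sqrt n$ for all $i$, except with probability $Le^{-n/2}$. Assume this event. Let $j=\lceil C_1\Delta\rceil$, where $C_1\ge2$ is an absolute constant chosen below.

Suppose first that $j>n/12$. Since $\|GH\|_F^2\le16nq\le24n^2$, the Cauchy–Schwarz inequality gives
$$J_0(G)\ge\frac{n_0^2}{n_0\lambda+24n^2}\ge\frac1{100}\gtrsim\frac n\Delta.$$

Now suppose that $j\le n/12$, and let $\delta=(j/n)^{3/2}$. For a fixed allocation, the preprocessors lie in the operator-norm unit ball of a space of dimension $\ell q$. They therefore have a $\delta$-net, consisting of preprocessors, of size at most $(3/\delta)^{\ell q}$. Since $j\ge\sqrt{n\ell}$, this size is at most $e^{C\kappa^2}$, with $C$ independent of $C_1$.

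There are at most $L^q\le e^{3n\log n}$ allocations. Also $n\log n\le\kappa^2$, because $\ell\log(2+n/\ell)$ increases with $\ell$. The union of all the nets thus has at most $e^{C\kappa^2}$ members.

For a fixed member $G'$, the matrix $G'H$ is standard Gaussian. Deleting $|q-n|\le j$ rows or columns leaves an $n_0\times n_0$ matrix $Z$. Interlacing and (G2) give
$$s_{2j}(G'H)\le s_{3j}(Z)\lesssim j/\sqrt n,\tag{3}$$
except with probability $Ce^{-cj^2}$. For large $C_1$, (3) holds for all members at once, except with probability $Ce^{-\kappa^2}$.

Given any $G$, take $G'$ in its net with $\|G-G'\|\le\delta$. Then
$$\|(G-G')H\|_F\le4\delta\sqrt{nq}\le5j^{3/2}/\sqrt n.$$
Hence at most $j$ singular values of $(G-G')H$ exceed $5j/\sqrt n$. By Weyl's inequality and (3), $s_j(GH)\lesssim j/\sqrt n$. Since $\lambda\le j^2/n$,
$$J_0(G)\ge\frac j{\lambda+Cj^2/n}\gtrsim\frac nj\gtrsim\frac n\Delta.\qquad\blacksquare$$

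The proof compares two counts. A fixed design lifts its $j$ weakest directions well above their usual level with probability at most $Ce^{-cj^2}$, and there are only $e^{C\kappa^2}$ distinguishable designs. We show next that this comparison is tight, including the logarithm in (1).

## IV. ESTIMATOR DESIGN THAT ATTAINS THE BOUND

The main case is $q=n$. Split the columns as $H=[H^{(1)},H^{(2)}]$, where $H^{(2)}$ has $k$ columns, and write $GH=[A_1,A_2]$. Let $\mathcal R$ be the row space of $G$. Let the $m\times k$ matrix $Y$ be an orthonormal basis of
$$\mathcal Y=\mathcal R\cap\ker H^{(1)T},\tag{4}$$
and put $S=Y^TH^{(2)}$.

If $A_1$ has full rank and $S$ is invertible, the solution of $A_1u_1+A_2u_2=w$ is
$$u_2=S^{-1}(GY)^Tw,\qquad u_1=A_1^+(w-A_2u_2).$$
Therefore
$$\|(GH)^{-1}\|_F\le\|A_1^+\|_F+\big(\|A_1^+A_2\|_F+\sqrt k\big)\|S^{-1}\|.\tag{5}$$
We will draw many random candidates $G$ and show that one of them has $s_1(S)\ge\sqrt k$ with $k\asymp\kappa$.

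### A. Making All Singular Values Large

**Lemma 1:** Let $g$ be a standard Gaussian vector, and let $\mathcal C_1,\dots,\mathcal C_N$ be nonempty compact convex sets with $\mathbb E\max_{t\in\mathcal C_j}\langle t,g\rangle\le\omega$ for all $j$. Then
$$\mathbb E\max_j\min_{t\in\mathcal C_j}\langle t,g\rangle\ \ge\ \min_{t_1\in\mathcal C_1,\dots,t_N\in\mathcal C_N}\mathbb E\max_j\langle t_j,g\rangle-\omega.$$

*Proof:* Fix $\beta>0$, and let $(t_j^*)$ minimize $\mathbb E\log\sum_je^{\beta\langle t_j,g\rangle}$ over $\prod_j\mathcal C_j$. Define
$$w_j(g)=\frac{e^{\beta\langle t_j^*,g\rangle}}{\sum_ie^{\beta\langle t_i^*,g\rangle}},\qquad\pi_j=\mathbb Ew_j,\qquad\mu_j=\frac{\mathbb E[w_jg]}{\pi_j}.$$
The gradient in $t_j$ at the minimizer is $\beta\pi_j\mu_j$. Thus $\langle t-t_j^*,\mu_j\rangle\ge0$ for all $t\in\mathcal C_j$, and
$$\min_{t\in\mathcal C_j}\langle t,g\rangle\ge\langle t_j^*,\mu_j\rangle-\max_{t\in\mathcal C_j}\langle t,\mu_j-g\rangle.\tag{6}$$

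Hargé's inequality [13] states that if a standard Gaussian law is reweighted by a log-concave function and then centered, the mean of a convex function does not increase. Each $w_j$ is log-concave, so
$$\mathbb E\big[w_j\max_{t\in\mathcal C_j}\langle t,\mu_j-g\rangle\big]\le\pi_j\omega.$$
Multiply (6) by $w_j$, sum over $j$ and take expectations. The left side of the lemma is then at least
$$\mathbb E\sum_jw_j\langle t_j^*,g\rangle-\omega\ \ge\ \mathbb E\max_j\langle t_j^*,g\rangle-\frac{\log N}\beta-\omega.$$
Let $\beta\to\infty$. $\blacksquare$

**Definition 1:** For subspaces $\mathcal Y,\mathcal Y'$, the *overlap* $\nu_\theta(\mathcal Y,\mathcal Y')$ is the number of singular values not exceeding $\theta$ of $I-P_{\mathcal Y'}$ restricted to $\mathcal Y$. Equivalently, it is the largest dimension of a subspace of $\mathcal Y$ on which $\mathrm{dist}(w,\mathcal Y')\le\theta\|w\|$.

**Lemma 2:** There is an absolute constant $\alpha\ge4$ with the following property. Let $Y_1,\dots,Y_N$ be orthonormal bases of $k$-dimensional subspaces $\mathcal Y_j\subset\mathbb R^m$. Suppose that, for every $i$ and every $1\le r\le k$, at most a fraction $e^{-\alpha kr}$ of the indices $j$ satisfy $\nu_{1/12}(\mathcal Y_j,\mathcal Y_i)\ge r$. If $Z$ is an $m\times k$ standard Gaussian matrix, then
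$$\max_js_1(Y_j^TZ)\ge\sqrt k$$
with probability at least $1-e^{-k/2}$.

*Proof:* Let $\mathcal C_j=\{Y_jD:D\succeq0,\ \mathrm{tr}D=1\}$. Then
$$\min_{t\in\mathcal C_j}\langle t,Z\rangle=\min_{\|u\|=1}u^TY_j^TZu\le s_1(Y_j^TZ).$$
The maximum over $j$ of the left side is 1-Lipschitz in $Z$, so it suffices to show that its mean is at least $2\sqrt k$. Lemma 1 applies with $\omega=2\sqrt k$. It remains to prove, for arbitrary $t_j=Y_jD_j\in\mathcal C_j$, that
$$\mathbb E\max_j\langle t_j,Z\rangle\ge4\sqrt k.\tag{7}$$

The majorizing measure theorem [14, Thm. 2.10.1] provides index sets $\mathcal T_h$, $h\ge0$, with $|\mathcal T_h|\le2^{2^h}$ and
$$\max_j\sum_{h\ge0}2^{h/2}\min_{i\in\mathcal T_h}\|t_j-t_i\|_F\lesssim\mathbb E\max_j\langle t_j,Z\rangle.\tag{8}$$
Choose $h_0$ with $\alpha k/4<2^{h_0}\le\alpha k/2$. With each power of two $r\le k$, associate $h=h_0+\log_2r$. Then $|\mathcal T_h|\le e^{\alpha kr/2}$. Since $\sum_re^{-\alpha kr/2}<1$, some index $j$ has $\nu_{1/12}(\mathcal Y_j,\mathcal Y_i)<r$ for every such $r$ and every $i\in\mathcal T_h$.

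Let $d_1\ge d_2\ge\cdots$ be the eigenvalues of $D_j$, padded with zeros. For these $r$ and $i$, Ky Fan's principle and the Cauchy–Schwarz inequality give
$$\|t_j-t_i\|_F\ge\|(I-P_{\mathcal Y_i})Y_jD_j\|_F\ge\frac1{12}\Big(\sum_{l\ge r}d_l^2\Big)^{1/2}\ge\frac1{12\sqrt r}\sum_{r\le l<2r}d_l.$$
As $\sum_ld_l=1$, the left side of (8) is at least $2^{h_0/2}/12\ge\sqrt{\alpha k}/24$. This gives (7) for large $\alpha$. $\blacksquare$

### B. Separating the Candidates

Lemma 2 requires the subspaces (4) to be separated by a constant angle. To obtain the logarithm in (1), we need so many candidates that their row spaces can be guaranteed to differ only by a small angle. Lemma 5 shows that intersecting with a common random subspace turns this small angle into a constant one.

**Lemma 3:** Let $\dim\mathcal R=p$ and $\nu_\theta(\mathcal R,\mathcal R')\le3p/4$. Let $\mathcal W$ be a uniformly random subspace of $\mathcal R$ of dimension $t\le p/64$. For every integer $r\ge1$,
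$$\mathbb P\{\nu_{\theta/8}(\mathcal W,\mathcal R')\ge r\}\le2e^{-rp/256}.$$

*Proof:* We may assume $r\le t$. Let $\mathcal E\subset\mathcal R$ be spanned by the singular vectors in Definition 1 whose singular values exceed $\theta$. Then $\dim\mathcal E\ge p/4$. Also $\mathrm{dist}(w,\mathcal R')>\theta\|P_{\mathcal E}w\|$ for every $w\in\mathcal R$ with $P_{\mathcal E}w\ne0$.

Identify $\mathcal R$ with $\mathbb R^p$, and write $\mathcal W$ as the range of a $p\times t$ standard Gaussian matrix $Z$. Apply (G1) to $Z$ and to $P_{\mathcal E}Z$, with $u=\sqrt p/8$ and with $\lceil r/2\rceil$ in place of $r$. Outside an event of the stated probability,
$$\|Za\|\le2\sqrt p\,\|a\|\quad\text{and}\quad\|P_{\mathcal E}Za\|\ge\tfrac14\sqrt p\,\|a\|$$
on a common subspace of codimension less than $r$. Its nonzero vectors satisfy $\mathrm{dist}(Za,\mathcal R')>\theta\|Za\|/8$. $\blacksquare$

Suppose now that $q=n$ and $q_i\le\ell/2$ for all $i$. A *random candidate* is defined as follows. Independently for each block, draw $T_i$ uniformly from the operator-norm unit ball of $(\ell-q_i)\times q_i$ matrices. Let $G_i$ have row space $\{(u,T_iu):u\in\mathbb R^{q_i}\}$.

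**Lemma 4:** For $0<\theta\le1/6$, the row spaces of two independent candidates satisfy
$$\mathbb P\{\nu_\theta(\mathcal R,\mathcal R')>3n/4\}\le(432\,\theta)^{n\ell/4}.$$

*Proof:* Let $T=\mathrm{diag}(T_i)$, and define $T'$ likewise. The vector $(u,Tu)$ has norm at most $\sqrt2\|u\|$. Its distance from $\mathcal R'$ is at least $\|(T-T')u\|/\sqrt2$. On the event in question, fewer than $n/4$ singular values of $T-T'$ therefore exceed $2\theta$.

By truncating each block, $T-T'$ is within $2\theta$ of a matrix $\mathrm{diag}(2X_i\tilde X_i^T)$. Here $X_i,\tilde X_i$ have norm at most one and $r_i\le q_i$ columns, with $\sum_ir_i\le n/4$. There are at most $\prod_i(q_i+1)\le2^n$ choices of $(r_i)$. For each choice, the factors lie in the unit ball of a normed space of dimension at most $n\ell/4$. Replacing them by points of a $\theta$-net changes the product by at most $4\theta$.

Thus, given $T'$, the matrix $T$ lies in one of at most $2^n(3/\theta)^{n\ell/4}$ balls of radius $6\theta$. It is uniform on a unit ball of dimension $\sum_iq_i(\ell-q_i)\ge n\ell/2$, so each small ball has probability at most $(6\theta)^{n\ell/2}$. Finally, $2^n\le4^{n\ell/4}$. $\blacksquare$

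**Lemma 5:** There is an absolute $\varepsilon_0>0$ with the following property. Let $d\le\varepsilon_0n$ be a positive multiple of 4, and let $\theta=(d/n)^{1/4}$. Let $\mathcal R,\mathcal R'\subset\mathbb R^m$ be $n$-dimensional, with $\nu_\theta(\mathcal R,\mathcal R')\le3n/4$. For an $m\times(n-d)$ standard Gaussian matrix $H^{(0)}$, put
$$\mathcal W=\mathcal R\cap\ker H^{(0)T},\qquad\mathcal W'=\mathcal R'\cap\ker H^{(0)T}.$$
Then $\nu_{2/3}(\mathcal W',\mathcal W)\le3d/4$, except with probability $4e^{-d^2}$.

*Proof:* Let $G,G'$ have orthonormal rows spanning $\mathcal R,\mathcal R'$. The subspace $\mathcal W$ is uniform in $\mathcal R$ and has dimension $d$. Almost surely $\mathcal W\cap\mathcal R'=\{0\}$, since $\dim(\mathcal R\cap\mathcal R')\le3n/4$. By Lemma 3, $\nu_{\theta/8}(\mathcal W,\mathcal R')<d/4$, except with probability $2e^{-nd/1024}$.

Condition on such a $\mathcal W$, and put
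$$\Omega=I-G'P_{\mathcal W}G'^T.$$
Its eigenvalues are the squared sines of the $d$ principal angles between $\mathcal W$ and $\mathcal R'$, together with $n-d$ ones. Hence $\Omega$ is invertible, and it equals the identity on $\mathcal F^\perp$ for some $d$-dimensional subspace $\mathcal F$. Its eigenvectors with eigenvalues at most $\theta^2/64$ span a subspace $\mathcal F_0\subset\mathcal F$ of dimension less than $d/4$.

*A change of measure.* Write $GH^{(0)}=Q\Gamma$, where $Q$ is an orthonormal basis of $(G\mathcal W)^\perp$ determined by $\mathcal W$, and $\Gamma$ is square. By the polar decomposition, $\Gamma$ is independent of $\mathcal W$. It is a Haar orthogonal matrix times the square root of an independent Wishart matrix with $n$ degrees of freedom. A square standard Gaussian matrix has the same form with $n-d$ degrees of freedom. The Wishart density then shows that the law of $\Gamma$ has density $f\propto|\det\Gamma|^d$ with respect to the standard Gaussian law.

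Let $\mathbb P_0$ be the law obtained by making $\Gamma$ standard Gaussian, leaving the independent matrix $(I-P_{\mathcal R})H^{(0)}$ unchanged. Under $\mathbb P_0$, $(\det\Gamma)^2$ is a product of independent chi-square variables with $1,\dots,n-d$ degrees of freedom. Therefore
$$\mathbb E_0f^2=\prod_{j=1}^{n-d}\prod_{i=0}^{d/2-1}\frac{j+d+2i}{j+2i}\le\binom nd^{d/2}\le\Big(\frac{en}d\Big)^{d^2/2}.\tag{9}$$

*The estimate under $\mathbb P_0$.* The columns of $H^{(0)}$ are now independent $N(0,I-P_{\mathcal W})$ vectors, so those of $G'H^{(0)}$ are independent $N(0,\Omega)$ vectors. Thus $G'\mathcal W'$ is distributed as the range of $\Omega^{-1/2}Z$, where $Z$ is $n\times d$ standard Gaussian. Consider the conditions
$$P_{\mathcal F_0}Za=0,\qquad\|P_{\mathcal F}Za\|\le\frac{\theta\sqrt n}{16}\|a\|,\qquad\|P_{\mathcal F^\perp}Za\|\ge\frac{\sqrt n}2\|a\|.$$
Apply (G1) with $r=d/4$ and $u=\theta\sqrt n/32$, noting that $\sqrt d=\theta^2\sqrt n$. For small $\varepsilon_0$, each condition holds on a subspace of codimension less than $d/4$, except with total probability $2e^{-c\theta^2nd}$.

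On the intersection of the three subspaces, $w=\Omega^{-1/2}Za$ satisfies
$$\|P_{\mathcal F}w\|\le\tfrac12\sqrt n\,\|a\|\le\|P_{\mathcal F^\perp}w\|.$$
Consequently $\mathrm{dist}(G'^Tw,\mathcal W)^2=w^T\Omega w\ge\|w\|^2/2$. Since $1/\sqrt2>2/3$, the required overlap bound follows.

*Return to the true law.* By (9) and the Cauchy–Schwarz inequality, the total failure probability is at most
$$2e^{-nd/1024}+\sqrt2\,(en/d)^{d^2/4}\exp\big(-cd^2\sqrt{n/d}\big).$$
This is at most $4e^{-d^2}$ for small $\varepsilon_0$. $\blacksquare$

### C. The Resulting Error

**Theorem 2:** Assume (2), and fix any allocation with $q_i\le\ell/2$ for all $i$. With high probability,
$$\min_GJ(G)-\frac{(n-q)_+}\lambda\ \asymp\ \frac n{|q-n|+\sqrt{n\ell\log(2+n/\ell)}+\sqrt{n\lambda}}.$$

*Proof:* The lower bound is Theorem 1. For the upper bound, we first show that if $q=n$ and $2\le\ell\le4n$, then with high probability some $G$ has
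$$\|(GH)^{-1}\|_F^2\lesssim n/\kappa.\tag{10}$$

Let $d$ be the largest multiple of 4 not exceeding $\varepsilon\kappa$, where $\varepsilon\le1/8$ is a small absolute constant. Put
$$\theta=(d/n)^{1/4},\qquad k=\lfloor d/(1024\alpha)\rfloor.$$
Then $k\asymp d\asymp\kappa$. Since $\kappa/n\lesssim(2+n/\ell)^{-1/4}$, we can choose $\varepsilon$ so that $d\le\varepsilon_0n$ and $432\,\theta\le(2+n/\ell)^{-1/16}$. The probability in Lemma 4 is then at most $e^{-\kappa^2/64}\le e^{-d^2}$.

Take two independent candidates, independent of $H$, and let $\mathcal Y,\mathcal Y'$ be their subspaces (4). Apply Lemma 5 with $H^{(0)}$ equal to the first $n-d$ columns of $H$. Given the candidates and $H^{(0)}$, the subspace $\mathcal Y'$ is uniform in $\mathcal W'$, and $\mathcal Y\subset\mathcal W$. Lemmas 4, 5 and 3, in that order, give for $1\le r\le k$
$$\mathbb P\{\nu_{1/12}(\mathcal Y',\mathcal Y)\ge r\}\le5e^{-d^2}+2e^{-rd/256}\le7e^{-rd/256}.\tag{11}$$

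Now draw $N=\lceil e^{kd}\rceil$ independent candidates. Call index $i$ *good* if both of the following hold.

1. For every $1\le r\le k$, at most a fraction $e^{-rd/512}$ of all $j$ have $\nu_{1/12}(\mathcal Y_j,\mathcal Y_i)\ge r$.
2. Its matrix $A_1$ satisfies the bounds $\|A_1^+\|_F^2\lesssim n/k$ and $\|A_1^+\|\lesssim\sqrt n/k$ of (G3).

By (11), the expected fraction in the first condition, including $j=i$, is at most $8e^{-rd/256}$. Markov's inequality and (G3) show that a given index is bad with probability at most $Ce^{-ck}$. By Markov's inequality again, at least half of the indices are good with high probability.

Condition on candidates and on $H^{(1)}$ for which this happens. The good candidates satisfy the hypothesis of Lemma 2, because $2e^{-rd/512}\le e^{-\alpha kr}$. The matrix $H^{(2)}$ is still standard Gaussian. With high probability, some good candidate therefore has $\|S^{-1}\|\le k^{-1/2}$.

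For each good candidate, $\|A_1^+GH^{(2)}\|_F$ has mean at most $\sqrt k\|A_1^+\|_F$ and Lipschitz constant at most $\|A_1^+\|$. Except with probability $Ne^{-2kd}$, all good candidates thus satisfy
$$\|A_1^+A_2\|_F\le\sqrt k\,\|A_1^+\|_F+2\sqrt{kd}\,\|A_1^+\|\lesssim\sqrt n.$$
Substitution in (5) proves (10).

For general $q$, consider which term of $\Delta$ is largest.

- **The term $\kappa$.** If $q\ge n$, reduce the allocation to total $n$ and use (10). If $q<n$, apply (10) to the first $q$ columns of $H$, noting that $\ell\le4q$ and $q\asymp n$. Restoring the omitted rows or columns cannot decrease the $n_0$ singular values. Hence $J_0\lesssim n/\kappa$.
- **The term $|q-n|$.** Take any fixed $G$. By (G3), $J_0(G)\le\|(GH)^+\|_F^2\lesssim n/|q-n|$.
- **The term $\sqrt{n\lambda}$.** Take any fixed $G$, and let $j=\lceil\sqrt{n\lambda}\rceil$. If $j>n_0/2$, then $J_0(G)\le2j/\lambda$. Otherwise (G2), applied to a square submatrix, gives $J_0(G)\le j/\lambda+C\sum_{t>j}n/t^2$. Both bounds are $O(n/\sqrt{n\lambda})$.

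The largest term is at least $\sqrt n$, so each estimate holds with high probability. $\blacksquare$

## V. A CLOSED-FORM DESIGN AND ITS PERFORMANCE

The preceding design searches among exponentially many candidates. For blocks that are short relative to $n$, the search can be avoided at the cost of the logarithm in (1). The idea is to keep $q_i$ raw measurements per block and add small combinations of the others, aimed at the weakly observed directions.

Let $q=n$ and $q_i\le\ell/2$, and discard blocks with $q_i=0$. For a small absolute constant $\varepsilon$, set
$$b=\lceil\ell/2\rceil,\qquad k=\lfloor\varepsilon\sqrt{nb}\rfloor,\qquad\tau=\frac{k^{3/2}}{n\sqrt b}\le\varepsilon\sqrt{k/n}.$$

1. Stack the first $q_i$ rows of each $H_i$ into an $n\times n$ matrix $A$. Let $B_i$ be the next $b$ rows of $H_i$.
2. Let $U,V\in\mathbb R^{n\times k}$ hold the left and right singular vectors of $A$ for its $k$ smallest singular values. Let $U_i$ be the rows of $U$ in block $i$, and put $F_i=(U_iU_i^T)^{-1/2}U_i$.
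3. Put $W_i=B_iVF_i^T$ and $O_i=(W_i^TW_i)^{-1/2}W_i^T$.
4. Output $G_i=(1+\tau^2)^{-1/2}[\,I\ \ \tau O_i\ \ 0\,]$.

These steps take $O(n^3)$ operations, with the usual cubic count for a singular value decomposition.

**Theorem 3:** There are absolute constants $\varepsilon,c_0>0$ with the following property. If $2\le\ell\le c_0n$ and the allocation is fixed with $q=n$ and $q_i\le\ell/2$, then with high probability the design above satisfies
$$J(G)\lesssim\sqrt{n/\ell}\qquad\text{for every }\lambda>0.$$

*Proof:* Stack the $B_i$ into $B$, and let $O=\mathrm{diag}(O_i)$ and $M=A+\tau OB$. Then $J(G)\le2\|M^{-1}\|_F^2$. It suffices to prove $\|M^{-1}\|_F^2\lesssim n/k$. The constants in the norm estimates below do not depend on $\varepsilon$. Take $c_0=\varepsilon^2/1024$, so that $q_i\le k/16$.

*Properties of $A$.* The matrix $U_i^T$ has the same singular value distribution as the first $k$ rows of $Z(Z^TZ)^{-1/2}$, where $Z$ is $n\times q_i$ standard Gaussian. By (G1), with high probability all singular values of all $U_i$ lie between $\frac13\sqrt{k/n}$ and $3\sqrt{k/n}$.

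Let the diagonal matrices $\Sigma_0$ and $\Sigma_1$ hold the $k$ smallest and the remaining singular values of $A$. By (G2), with high probability
$$\|\Sigma_1^{-1}\|\lesssim\sqrt n/k,\qquad\|\Sigma_1^{-1}\|_F\lesssim\sqrt{n/k}.\tag{12}$$
Condition on an $A$ with these properties.

*The correction in the weak directions.* Let $X=OBV$ and $|W_i|=(W_i^TW_i)^{1/2}$. The matrix $W_i$ is standard Gaussian and independent of $B_iV(I-F_i^TF_i)$. Hence the blocks of $X$ are independent and distributed as
$$|W_i|F_i+\Gamma_i(I-F_i^TF_i),\tag{13}$$
where $\Gamma_i$ is another independent standard Gaussian matrix.

Rotational invariance gives $\mathbb E|W_i|=\mu_iI$, and $\mu_i\le\sqrt b$. Since $\|W_i\|_F^2\le\|W_i\|\,\mathrm{tr}|W_i|$, the Cauchy–Schwarz inequality gives
$$bq_i\lesssim(\mathbb E\|W_i\|_F)^2\le2\sqrt b\,\mu_iq_i.$$
Thus $\mu_i\asymp\sqrt b$. It follows that $\tau\mathbb EX=\Lambda U$, where $\Lambda=\mathrm{diag}\big(\tau\mu_i(U_iU_i^T)^{-1/2}\big)$ is positive definite with all eigenvalues of order $k/\sqrt n$.

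The map $W\mapsto|W|$ is $\sqrt2$-Lipschitz in the Frobenius norm [18]. By (13), $\Xi=X-\mathbb EX$ is distributed as a centered $\sqrt2$-Lipschitz function of a standard Gaussian vector, so it is subgaussian with an absolute constant. Talagrand's comparison theorem [14, Thm. 2.10.11] bounds the expected supremum of any family of linear forms in $\Xi$ by a constant times its Gaussian counterpart. For a fixed matrix $Q$ and an $n\times k$ standard Gaussian $Z$, we have $\mathbb E\|QZ\|\le\|Q\|_F+\sqrt k\|Q\|$ [17, Prop. 10.1]. With concentration, this gives
$$\|Q\Xi\|\lesssim\|Q\|_F+\sqrt k\,\|Q\|,\tag{14}$$
except with probability $e^{-k}$.

In the singular bases of $A$, the matrix $M_0=A+\tau XV^T$ is
$$\begin{bmatrix}X_0&0\\X_1&\Sigma_1\end{bmatrix},\qquad X_0=\Sigma_0+U^T\Lambda U+\tau U^T\Xi,\qquad X_1=U_\perp^T(\Lambda U+\tau\Xi),$$
where $U_\perp$ holds the remaining left singular vectors. By (14), $\tau\|U^T\Xi\|\lesssim\varepsilon k/\sqrt n$. For small $\varepsilon$, we get $u^TX_0u\gtrsim k/\sqrt n$ for all unit $u$. Also $\|\Sigma_1^{-1}X_1\|\lesssim1$ by (12) and (14). Inverting the triangular matrix gives, with high probability,
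$$\|M_0^{-1}\|\lesssim\sqrt n/k,\qquad\|M_0^{-1}\|_F\lesssim\sqrt{n/k}.\tag{15}$$

*The correction in the other directions.* Let $P=I-VV^T$ and $\Gamma=OBP+\Gamma'VV^T$, where $\Gamma'$ is a new $n\times n$ standard Gaussian matrix. The matrix $O$ has orthonormal rows and depends only on $(A,BV)$. So $\Gamma$ is standard Gaussian and independent of $(A,BV)$, and $M=M_0+\tau\Gamma P$. Condition also on $BV$, assuming (15).

Gordon's min-max theorem [19], in the form of [20], states that for compact index sets and continuous $\psi$,
$$\mathbb P\Big\{\min_u\max_w\big(w^T\Gamma u+\psi(u,w)\big)<t\Big\}\le2\,\mathbb P\Big\{\min_u\max_w\big(\|u\|g^Tw+\|w\|h^Tu+\psi(u,w)\big)\le t\Big\},$$
where $g,h$ are independent standard Gaussian vectors. It remains valid with $\tau Pu$ in place of $u$ outside $\psi$. To see this, replace $P$ by the invertible matrix $P+\delta VV^T$, change variables, and let $\delta\to0$. Taking $\psi=w^TM_0u$ on the unit spheres yields
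$$\mathbb P\{s_1(M)<t\}\le2\,\mathbb P\Big\{\min_{\|u\|=1}\big(\|\xi(u)\|+\tau h^TPu\big)\le t\Big\},\tag{16}$$
where $\xi(u)=M_0u+\tau\|Pu\|g$.

By (15) and concentration, for small $\varepsilon$ the following hold with high probability:
$$\tau\|M_0^{-1}g\|\le\tfrac12,\qquad\tau\|M_0^{-T}Ph\|\le\tfrac12,\qquad\tau|h^TPM_0^{-1}g|\le\sqrt k.$$
Since $u=M_0^{-1}\xi(u)-\tau\|Pu\|M_0^{-1}g$, they imply
$$\|\xi(u)\|\ge\frac1{2\|M_0^{-1}\|},\qquad\tau h^TPu\ge-\tfrac12\|\xi(u)\|-\tau\sqrt k.$$
The minimum in (16) is therefore at least $1/(4\|M_0^{-1}\|)-\varepsilon k/\sqrt n$. For small $\varepsilon$, we conclude that $s_1(M)\gtrsim k/\sqrt n$ with high probability.

Finally, remove the conditioning. The matrix $(A+\tau\Gamma)/\sqrt{1+\tau^2}$ is standard Gaussian, and $M-(A+\tau\Gamma)=\tau(X-\Gamma V)V^T$ has rank at most $k$. By (G2), with high probability $s_{t+k}(M)\gtrsim t/\sqrt n$ for $k\le t\le n-k$. Hence
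$$\|M^{-1}\|_F^2\lesssim2k\cdot\frac n{k^2}+\sum_{t>k}\frac n{t^2}\lesssim\frac nk.\qquad\blacksquare$$

## VI. APPLICATION TO CHANNEL ESTIMATION

In the channel estimation example of [1], a receiver estimates $n$ coefficients from a training sequence of length $4n$. It compresses each block of received samples to save memory. Shorter blocks need a smaller buffer, and the results above give the price of shortening them when the training sequence is Gaussian.

**Corollary 1:** Let $m=L\ell=4n$ with $L,\ell\ge2$. Let $\rho\ge1$ and $n\le q\le4n/3$. With high probability, the smallest MSE over all allocations and preprocessors of total size $q$ satisfies
$$\frac{\min J}{\mathrm{LMMSE}}\asymp\min\Big\{\frac n{q-n},\ \sqrt{\frac L{\log L}},\ \sqrt\rho\Big\},$$
where the first entry is omitted if $q=n$.

*Proof:* By (G1), all singular values of $H$ are of order $\sqrt n$ with high probability. Hence $\mathrm{LMMSE}=\mathrm{tr}(\lambda I+H^TH)^{-1}\asymp1$. Conditions (2) hold. An allocation with $q_i\le\ell/2$ exists because $L\lfloor\ell/2\rfloor\ge4n/3$. Apply Theorems 1 and 2 with $n/\ell=L/4$. $\blacksquare$

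In this model, the results account for the abrupt change reported in [1]. Below the border line, each missing value costs $\rho/n$, which is unbounded in the SNR. On the line, the loss is $O(\sqrt{L/\log L})$ at every SNR. For two or three blocks this is a constant independent of $n$.

They also show where the observation stops. For $\rho\ge L$, every design on the border line loses a factor $\Omega(\sqrt{L/\log L})$. Once $L$ exceeds an absolute constant, the design of Section V loses $O(\sqrt L)$. Any other algorithm, including those of [1]–[4], can then improve on it by a factor of at most $O(\sqrt{\log L})$.

For comparison, a preprocessor chosen independently of $H$ has expected error $n/(q-n-1)$ as $\lambda\to0$, when $q\ge n+2$. It needs on the order of $\kappa\asymp n\sqrt{(\log L)/L}$ additional values to match the best design on the border line.

## VII. CONCLUSION

For Gaussian measurement matrices with white state and noise, we determined the optimal error of block-wise preprocessing up to absolute constants, under (2) and when each block is compressed by at least half. With $4n$ measurements and high SNR, compression to the state dimension costs a factor $\Theta(\sqrt{L/\log L})$. The constants were not optimized, so the results describe scaling and do not predict the numerical values in the small examples of [1].

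It remains open whether a polynomial-time design can gain the factor $\sqrt{\log(2+n/\ell)}$ that separates Theorems 2 and 3. The proofs also rely on rotational invariance, and they do not cover structured measurement matrices such as those of power grids.

## REFERENCES

[1] H. Ma, Y.-H. Yang, Y. Chen, K. J. R. Liu, and Q. Wang, "Distributed state estimation with dimension reduction preprocessing," *IEEE Trans. Signal Process.*, vol. 62, no. 12, 2014.

[2] E. Song, Y. Zhu, and J. Zhou, "Sensors' optimal dimensionality compression matrix in estimation fusion," *Automatica*, vol. 41, 2005.

[3] M. Gastpar, P. L. Dragotti, and M. Vetterli, "The distributed Karhunen–Loève transform," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[4] I. D. Schizas, G. B. Giannakis, and Z.-Q. Luo, "Distributed estimation using reduced-dimensionality sensor observations," *IEEE Trans. Signal Process.*, vol. 55, 2007.

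[5] Z.-Q. Luo, G. B. Giannakis, and S. Zhang, "Optimal linear decentralized estimation in a bandwidth constrained sensor network," in *Proc. IEEE ISIT*, 2005.

[6] J. Fang and H. Li, "Optimal/near-optimal dimensionality reduction for distributed estimation in homogeneous and certain inhomogeneous scenarios," *IEEE Trans. Signal Process.*, vol. 58, no. 8, 2010.

[7] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

[8] I. Kozyrev and A. Osinsky, "Subset selection for matrices by volume sampling," arXiv:2610.08576, 2026.

[9] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[10] S. J. Szarek, "Condition numbers of random matrices," *J. Complexity*, vol. 7, 1991.

[11] Y. Shmalo, "Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem," arXiv:2607.06249, 2026.

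[12] F. Wei, "Upper bound for intermediate singular values of random matrices," arXiv:1606.03931, 2016.

[13] G. Hargé, "A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces," *Probab. Theory Related Fields*, vol. 130, 2004.

[14] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.

[15] D. Hua, A. Song, and S. Tudose, "On Talagrand's convexity conjecture," arXiv:2605.10908, 2026.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[17] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, 2011.

[18] H. Araki and S. Yamagami, "An inequality for Hilbert–Schmidt norm," *Commun. Math. Phys.*, vol. 81, 1981.

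[19] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[20] C. Thrampoulidis, S. Oymak, and B. Hassibi, "The Gaussian min-max theorem in the presence of convexity," arXiv:1408.4837, 2014.
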